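\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,stmaryrd,cite,url}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\vx}{{\bf x}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\bbracket}[1]{\left\llbracket{#1}\right\rrbracket}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Exact Counts of DNA Sequence Profiles for\\ Words up to $5/2$ Times the Read Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Chrisnata, Ezerman, and Kiah counted the $\ell$-gram profile vectors of $q$-ary words of
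length $n$ exactly for $n<2\ell$, where only shifts of a periodic word can be confused.
We ask what their formula misses for longer words.
For $q\ge 2$ and $\ell\ge 3$, we give an explicit arithmetic correction and prove that the corrected
formula is a lower bound for all $n\ge\ell$, and that it is exact if and only if $n\le 5\ell/2$.
In this range we also describe all the words that share a profile vector.
As a consequence, for the same $q$ and $\ell$, circular words of length $m$ are determined by their
profile vectors if and only if $\ell\ge\floor{2m/3}$.
\end{abstract}

\section{Introduction}

A strand of DNA that stores data is usually not read from one end to the other.
The sequencer returns short substrings, called \emph{reads}, and does not say where they came from.
Kiah, Puleo, and Milenkovic \cite{KPM} modelled this process as a channel.
Its input is a $q$-ary word of length $n$, and its output is the \emph{profile vector} of the word,
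which records how often each substring of length $\ell$ occurs.
Without errors, the size of a largest code for this channel is the number $P_q(n,\ell)$ of distinct
profile vectors.

The growth of this number is well studied.
For fixed $q$ and $\ell$ it is polynomial in $n$ \cite{JKS,KPM}.
The same holds for the closely related number of $\ell$-abelian classes \cite{KSZ}, whose
generating function is rational \cite{CKPW}.
When $\ell$ grows with $n$, Chang, Chrisnata, Ezerman, and Kiah \cite{CCEK} showed that the rate
tends to one for $\ell\ge 2\log_q n+2$.
Later work reached rate one for $\ell\ge(1+\epsilon)\log_q n$, with efficient encoders \cite{GM,EGYM}.

Much less is known about exact values.
Building on a theorem of Tan and Shallit \cite{TS} about sets of substrings, Chang \emph{et al.}
proved that, for $n<2\ell$, two words have the same profile vector only if they are shifts of one
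periodic word. This gives a formula in terms of the M\"obius function, which remains an upper bound
for larger $n$.
To our knowledge, no formula valid for all $\ell$ has been given beyond this range.
New collisions appear at once: the words $010110$ and $011010$, which Tan and Shallit point out,
have the same $3$-grams.

This paper asks what the M\"obius formula misses, and how far exact enumeration can be continued.
For $\ell\ge3$, we show that the number of missed collisions is an explicit divisor sum precisely when
$n\le 5\ell/2$. At $n=2\ell$ it is a count of Farey fractions.
The constant $5/2$ has a structural meaning. Up to that length, all the words with a given profile
vector are either shifts of one periodic word or are obtained by sliding one block through a
repetition.
We also obtain the exact read length that determines every circular word.
Luchinin, Puzynina, and Rao \cite{LPR} studied the recovery of circular words from scattered
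subwords, and closed by asking for the length needed when factors are given with multiplicities.
For contiguous factors and circular words of length $m\ge6$, the answer is $\floor{2m/3}$.

We start from the known fact that words with the same profile vector are related by rotations and
transpositions \cite{Ukk,Pev,KPRW}.
We single out the transpositions that are \emph{primitive}, count them with the theorem of Fine and
Wilf \cite{FW}, and show that for $n\le5\ell/2$ none of them is redundant.
The last step is the main one. It treats periodic words as power series, as Fine and Wilf did, and
rests on the fact that three arcs of small total length cannot cover a circle.

\section{Preliminaries and Main Results}

Throughout, $q\ge2$, $\ell\ge3$, and $n\ge\ell$. We write $\bbracket{q}=\{0,1,\ldots,q-1\}$ and
\[ m=n-\ell+1 \]
for the number of reads. The substring of $\vx$ from position $i$ to position $j$ is $\vx[i,j]$, and a
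substring of length $\ell$ is an \emph{$\ell$-gram}.
The M\"obius function is $\mu$ and Euler's totient function is $\varphi$.

The \emph{de Bruijn graph} has vertex set $\bbracket{q}^{\ell-1}$ and edge set $\bbracket{q}^{\ell}$.
Each edge leads from its prefix to its suffix.
We identify a word of length $n$ with the walk of length $m$ formed by its $\ell$-grams, so that the
profile vector counts how often each edge is used.
Walks are denoted by capital letters, $|W|$ is the number of edges of $W$, and juxtaposition is
concatenation of walks.

A word is \emph{closed} if its walk is closed. A \emph{rotation} of a closed walk is the same cyclic
sequence of edges, begun at any point.
Closed walks of length $m$ correspond to the $q^m$ bi-infinite words with period $m$.
Their rotation classes are the \emph{circular words} of length $m$.
Rotations have equal profile vectors, so a circular word has a profile vector.
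The number of words of length $n$, counted up to rotation of the closed ones, is
\begin{equation}\label{eq:M}
M_q(n,\ell)=q^n-q^m+\frac1m\sum_{d\mid m}\varphi(d)\,q^{m/d}.
\end{equation}
This is the M\"obius formula of \cite{CCEK}, written with the usual count of circular words.

\begin{thm}[Chang \emph{et al.} \cite{CCEK}]
We have $P_q(n,\ell)\le M_q(n,\ell)$, with equality if $n<2\ell$.
\end{thm}

To state the correction, let $d,e,h$ be positive integers, put $s=d+e-h$ and $g=\gcd(d,e)$, and define
\begin{equation}\label{eq:E}
E_q(d,e,h)=\begin{cases}
0, & \text{if } s\le g;\\
q^{s-1}(q-1), & \text{if } s=g+1;\\
q^{s-2}(q-1)^2, & \text{if } s\ge g+2.
\end{cases}
\end{equation}
For integers $p,r,t$ with $1\le p,r<t\le p+r$, define
\begin{equation}\label{eq:S}
S_q(p,r,t)=\sum_{d\mid p}\sum_{e\mid r}\mu\!\left(\frac pd\right)\mu\!\left(\frac re\right)
E_q(d,e,\,p+r-t+\ell-1).
\end{equation}
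Let $\chi_m(p,r)\in\{0,1,2\}$ be the number of pairs $(i,j)$ of positive integers with $ip+jr=m$ and
$\min(i,j)=1$. Finally, set
\begin{equation}\label{eq:Delta}
\Delta_q(n,\ell)=\frac12\sum_{t=\ell+1}^{m}(m-t+1)\sum_{1\le p,r<t\le p+r}
S_q(p,r,t)\left(q^{m-t}-\chi_m(p,r)\right).
\end{equation}
The sum is empty for $n<2\ell$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $q\ge2$ and $n\ge\ell\ge3$. Then
\[ P_q(n,\ell)\ge M_q(n,\ell)-\Delta_q(n,\ell), \]
and equality holds if and only if $n\le 5\ell/2$.
\end{thm}

Behind the formula is a description of the words that the channel confuses.

\begin{defn}
A \emph{switch} is a triple $(A,B,C)$ of walks in the de Bruijn graph such that
\begin{enumerate}[(S1)]
\item $A$ and $C$ are nonempty walks from a vertex $z$ to a vertex $z'$, and $B$ is a possibly empty
walk from $z'$ to $z$;
\item $A$ and $C$ have different first edges and different last edges.
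\end{enumerate}
The switch is \emph{primitive} if neither $AB$ nor $CB$ is a power of a shorter closed walk.
\end{defn}

\begin{thm}\label{thm:structure}
Let $q\ge 2$ and $3\le\ell\le n\le5\ell/2$, and let $\vx\in\bbracket{q}^n$.
\begin{enumerate}[(i)]
\item If $\vx$ is closed, then the words with the same profile vector are exactly its rotations.
\item If $\vx$ is not closed and shares its profile vector with another word, then there are a
primitive switch $(A,B,C)$, walks $I$ and $T$, and an integer $1\le k\le n-2\ell+1$ such that the words
with this profile vector are exactly the $k+1$ words
\[ I\,(AB)^i\,C\,(BA)^{k-i}\,T,\qquad 0\le i\le k. \]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:circular}
Let $q\ge2$, $\ell\ge3$, and $m\ge1$. The $q$-ary circular words of length $m$ have pairwise distinct
$\ell$-gram profile vectors if and only if $\ell\ge\floor{2m/3}$.
\end{thm}

The inequality in Theorem \ref{thm:main} is proved in Section \ref{sec:switch}.
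Section \ref{sec:theta} contains the key lemma. Section \ref{sec:exact} uses it to prove
Theorem \ref{thm:structure} and the case of equality.
Section \ref{sec:sharp} shows that the range cannot be enlarged and completes the proof of
Theorem \ref{thm:circular}.

\begin{exa}\label{exa:first}
For $\ell=3$, let $A$ be the edge $010$, let $B$ be the edge $101$, and let $C$ consist of the edges
$011$ and $110$. This is a primitive switch, with $ABC=010110$ and $CBA=011010$.
For $\ell=4$ and $n=10$, the words $0^310^51$, $0^410^41$, and $0^510^31$ form a class with $k=2$.
Evaluating the formulas for $q=2$ gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$(n,\ell)$ & $(6,3)$ & $(7,3)$ & $(8,4)$ & $(9,4)$ & $(10,4)$\\ \hline
$M_2(n,\ell)$ & 54 & 104 & 232 & 462 & 916\\
$\Delta_2(n,\ell)$ & 2 & 12 & 2 & 26 & 106\\
$P_2(n,\ell)$ & 52 & 92 & 230 & 436 & 810
\end{tabular}
\end{center}
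\end{exa}

Two words are \emph{$\ell$-abelian equivalent} if they have the same profile vector and the same first
$\ell-1$ symbols \cite{KSZ}. The next corollary is proved in Section \ref{sec:exact}.

\begin{cor}\label{cor:values}
Let $q\ge2$ and $\ell\ge3$.
\begin{enumerate}[(i)]
\item At the first length not covered by \cite{CCEK},
\[ P_q(2\ell,\ell)=M_q(2\ell,\ell)-\binom q2\left(\sum_{i=1}^{\ell}\varphi(i)-\varphi(\ell+1)\right). \]
\item Fix $q$ and $k\ge0$. As $\ell\to\infty$, the difference $M_q(2\ell+k,\ell)-P_q(2\ell+k,\ell)$ equals
\[ \frac{3q^k(q-1)}{2\pi^2}\,\ell^2\sum_{g=1}^{k+1}\frac1{g^2}
\left((q-1)\binom{k+2-g}{2}+q(k+2-g)\right)+O(\ell\log\ell). \]
\item For $\ell\le n\le5\ell/2$, the number of $\ell$-abelian classes in $\bbracket{q}^n$ is
$q^n-\Delta^*_q(n,\ell)$, where $\Delta_q^*$ is given by \eqref{eq:Delta} with $\chi_m$ replaced by zero.
\end{enumerate}
\end{cor}

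\begin{rem}
For $q=2$ and $\ell=3$, part (iii) gives $60$ and $106$ classes at $n=6$ and $n=7$, in agreement with
the tabulated values \cite{OEIS}. At $n=8$, just outside the range, the expression gives $170$,
whereas the true value is $176$.
\end{rem}

\section{Identical Profile Vectors from Primitive Switches}\label{sec:switch}

We build a graph whose components are the profile vectors, and then count its nodes and edges.
For a switch $(A,B,C)$ we always write
\[ a=|A|,\quad b=|B|,\quad c=|C|,\quad U=AB,\quad V=CB,\quad p=a+b,\quad r=b+c, \]
and we call $t=a+b+c$ its \emph{length}. Note that $(C,B,A)$ is also a switch, and that it is
primitive if $(A,B,C)$ is.

\begin{lem}\label{lem:length}
Every switch has length at least $\ell+1$.
\end{lem}

\begin{proof}
The walks $ABC$ and $CBA$ spell distinct words of length $t+\ell-1$. They have the same first $\ell-1$
symbols and the same last $\ell-1$ symbols. They also contain each symbol equally often, so they differ
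in at least two positions. Hence $t+\ell-1\ge2(\ell-1)+2$.
\end{proof}

\begin{defn}
A \emph{move} on a walk $\vx$ is a factorization $\vx=IABCT$ in which $(A,B,C)$ is a primitive switch.
It \emph{leads to} the walk $ICBAT$, and the factorization $ICBAT$ is the \emph{inverse} move.
The move is \emph{trivial} if $\vx$ is closed and $TI=BU^j$ or $TI=BV^j$ for some $j\ge0$.
\end{defn}

A trivial move leads to a rotation of $\vx$. Indeed, if $TI=BU^j$, then the two walks are rotations of
$UVU^j$ and $VU^{j+1}$, and the case $TI=BV^j$ is symmetric.

The following fact goes back to Ukkonen \cite{Ukk} and Pevzner \cite{Pev}.

\begin{lem}[{Karhum\"aki \emph{et al.} \cite[Proposition 3.3]{KPRW}}]\label{lem:kprw}
Two walks with the same first vertex and the same profile vector are connected by a sequence of
replacements of a subwalk $ABC$ by $CBA$, where $(A,B,C)$ satisfies (S1).
\end{lem}

\begin{lem}\label{lem:generate}
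Two walks with the same first vertex and the same profile vector are connected by a sequence of moves.
\end{lem}

\begin{proof}
Let $A$ and $C$ lead from $z$ to $z'$, and let $B$ lead back, any of the three being possibly empty.
By Lemma \ref{lem:kprw}, it suffices to connect $ABC$ to $CBA$ by moves. We use induction on $|ABC|$.

If two of the three walks are empty, there is nothing to prove. If only $A$ or only $C$ is empty, we
exchange its role with that of $B$, which leaves $ABC$ and $CBA$ unchanged.
So let $A$ and $C$ be nonempty.
If $A=eA'$ and $C=eC'$ for an edge $e$, apply the induction hypothesis to $(A',Be,C')$.
If $A=A'e$ and $C=C'e$, apply it to $(A',eB,C')$.

Otherwise $(A,B,C)$ is a switch, and we are done if it is primitive.
If it is not, then by symmetry we may assume that $AB=(A_0B_0)^j$ with $j\ge2$, where
$A=(A_0B_0)^iA_0$ for some $0\le i<j$. Then $ABC=(A_0B_0)^jC$ and $CBA=C(B_0A_0)^j$.
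These are connected by $j$ replacements of the shorter walk $A_0B_0C$ by $CB_0A_0$.
\end{proof}

Let $\HH$ be the following graph, in which loops and parallel edges are allowed.
Its nodes are the non-closed walks of length $m$ and the rotation classes of closed walks of length $m$.
Each pair of mutually inverse nontrivial moves gives one edge, which joins the nodes of the two walks
involved. By \eqref{eq:M}, the graph has $M_q(n,\ell)$ nodes.

\begin{lem}\label{lem:components}
The graph $\HH$ has $P_q(n,\ell)$ components.
\end{lem}

\begin{proof}
Moves and rotations preserve profile vectors.
Conversely, a profile vector determines the difference between out-degree and in-degree at each vertex.
Hence it determines whether the walk is closed and, if it is not, its first vertex.
Two closed walks with the same profile vector visit the same vertices, so one can be rotated to start
where the other does. In both cases Lemma \ref{lem:generate} applies, and trivial moves do not change
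the node.
\end{proof}

To count the edges we use a counting form of the theorem of Fine and Wilf \cite{FW}.
Periods are not required to be minimal unless we say so.

\begin{lem}\label{lem:fw}
There are exactly $E_q(d,e,h)$ pairs $(\xi,\eta)$ of bi-infinite $q$-ary words, with periods $d$ and $e$
respectively, that agree at positions $1,\ldots,h$ and differ at both $0$ and $h+1$.
\end{lem}

\begin{proof}
Let $g=\gcd(d,e)$ and $s=d+e-h$. Agreement at $h$ consecutive positions is a system of equalities among
$d+e$ symbols. It has $q^\kappa$ solutions, where $\kappa$ is the dimension of its solution space over
$\QQ$.

Over $\QQ$, the differences $\xi-\eta$ of all pairs with periods $d$ and $e$ form a space of dimension
$d+e-g$. They satisfy the linear recurrence with characteristic polynomial
$\operatorname{lcm}(X^d-1,X^e-1)$, which has degree $d+e-g$. So they are all the solutions of this
recurrence, and any $d+e-g$ consecutive values are free and determine the rest.
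Thus our system has rank $\min(h,d+e-g)$, and $\kappa=\max(s,g)$.
By inclusion and exclusion, the required number is
$q^{\max(s,g)}-2q^{\max(s-1,g)}+q^{\max(s-2,g)}$, which is \eqref{eq:E}.
\end{proof}

A bi-infinite word $y=(y_k)_{k\in\ZZ}$ describes a bi-infinite walk.
Its vertex at time $k$ is $y[k+1,k+\ell-1]$, and it arrives there by the edge $y[k,k+\ell-1]$.

\begin{prop}\label{prop:edges}
The graph $\HH$ has $\Delta_q(n,\ell)$ edges. Consequently
$P_q(n,\ell)\ge M_q(n,\ell)-\Delta_q(n,\ell)$, with equality if and only if $\HH$ is a forest.
\end{prop}

\begin{proof}
For given $t$, the triples $(a,b,c)$ with $a,c\ge1$, $b\ge 0$, and sum $t$ correspond to the pairs
$(p,r)$ with $1\le p,r<t\le p+r$. Here $b=p+r-t$.

Given a switch with these lengths, let $\xi$ and $\eta$ describe the walks $\cdots UUU\cdots$ and
$\cdots VVV\cdots$, with a copy of $U$, respectively $V$, beginning at time $0$.
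These words have periods $p$ and $r$. By (S1) and (S2), they agree at the $b+\ell-1$ positions
$-b+1,\ldots,\ell-1$ and differ at $-b$ and at $\ell$. Conversely, every such pair comes from exactly one
switch. The switch is primitive if and only if the minimal periods are $p$ and $r$.
By Lemma \ref{lem:fw} and M\"obius inversion, there are $S_q(p,r,t)$ primitive switches with these
lengths.

A primitive switch extends to a move on a walk of length $m$ in $(m-t+1)q^{m-t}$ ways.
Exactly $\chi_m(p,r)$ walks of the form $BU^j$ or $BV^j$ have length $m-t$, and each can be written as
$TI$ in $m-t+1$ ways. These give the trivial moves.
We now sum over $t\ge\ell+1$, by Lemma \ref{lem:length}, and divide by two to obtain \eqref{eq:Delta}.

Finally, the number of components of a graph is at least the number of nodes minus the number of
edges, with equality exactly for forests.
\end{proof}

\section{Lifting Short Walks to Theta Graphs}\label{sec:theta}

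Call an integer $t$ \emph{short} if $2t<3(\ell+1)$. Then $m$ is short if and only if $n\le5\ell/2$.
In this section we show that a short walk containing a primitive switch can return to that switch only
by following it.

Fix a primitive switch $(A,B,C)$. Its \emph{theta graph} $\Theta$ is an abstract directed graph made of
three internally disjoint paths. The paths $\hat A$ and $\hat C$ have lengths $a$ and $c$ and lead from
a vertex $\hat z$ to a vertex $\hat z'$. The path $\hat B$ has length $b$ and leads from $\hat z'$ to
$\hat z$. We have $\hat z=\hat z'$ exactly when $b=0$.
Put $\hat U=\hat A\hat B$ and $\hat V=\hat C\hat B$.

Let $f$ be the map from $\Theta$ to the de Bruijn graph that sends $\hat A,\hat B,\hat C$ to $A,B,C$.
It need not be injective. A \emph{lift} of a walk $W$ is a walk in $\Theta$ whose image is $W$.
By (S2), a lift is determined by its first vertex, and also by its last vertex.

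For a nonzero Laurent polynomial $F$, let $\ord F$ and $\deg F$ be its least and greatest exponents,
and call $\deg F-\ord F$ its \emph{width}. The constant $5/2$ comes from the next observation.

\begin{lem}\label{lem:unroll}
Let $F_1,F_2,F_3$ be nonzero Laurent polynomials whose widths sum to less than $p$.
If $X^p-1$ divides $F_1+F_2+F_3$, then $F_1+X^{ip}F_2+X^{jp}F_3=0$ for some integers $i$ and $j$.
\end{lem}

\begin{proof}
The images of the three intervals $[\ord F_k,\deg F_k]$ do not cover the circle $\RR/p\ZZ$.
Let $\lambda$ be a real number whose image is uncovered.
Multiply each $F_k$ by a power of $X^p$ so that its exponents lie strictly between $\lambda$ and
$\lambda+p$. The new sum is divisible by $X^p-1$ and its exponents are distinct modulo $p$, so it is zero.
Now divide by the power of $X^p$ that was applied to $F_1$.
\end{proof}

\begin{lem}\label{lem:key}
Let $W$ be a nonempty walk from $z$ such that one of $W$ and $C$ is a prefix of the other, and suppose
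that $p+\max(c,|W|)$ is short. If $W$ ends at $f(\theta)$ for a vertex $\theta$ of the cycle $\hat U$,
then $W$ has a lift from $\hat z$ to $\theta$.
\end{lem}

\begin{proof}
Put $c'=|W|$, $c_1=\min(c,c')\ge1$, and $c_2=\max(c,c')$. Let $\theta$ lie $j$ steps after $\hat z$ on
$\hat U$. We identify a bi-infinite word $y$ with the formal series $\sum_k y_kX^k$. Such series can be
multiplied by Laurent polynomials over $\QQ$. Let
\[ \Omega=\sum_{k\in\ZZ}X^{kp},\qquad \Omega_+=\sum_{k\ge0}X^{kp}. \]

\emph{Step 1: two excursions from $U$.}
Let $\xi$ describe $\cdots UUU\cdots$, with a copy of $U$ beginning at time $0$. Its minimal period is $p$.
Let $y$ describe the walk that follows $\xi$ until time $0$, then follows $C$, and then goes round $U$
forever, starting from the position $\hat z'$. Define $y'$ in the same way, with $W$ and $\theta$ in place
of $C$ and $\hat z'$. Choose integers $\sigma\equiv c-a\equiv r$ and $\sigma'\equiv c'-j$ modulo $p$. Then
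\begin{equation}\label{eq:yy}
\begin{aligned}
y_k&=y'_k=\xi_k && (k<\ell), &\qquad y_k&=y'_k && (k<\ell+c_1),\\
y_k&=\xi_{k-\sigma} && (k>c), & y'_k&=\xi_{k-\sigma'} && (k>c').
\end{aligned}
\end{equation}
Since $A$ and $C$ have different first edges, $y_\ell=y'_\ell\ne\xi_\ell$.
Since they have different last edges but the same last vertex, $y_c\ne\xi_a=\xi_{c-\sigma}$.

Let $D=(X^p-1)y$ and $D'=(X^p-1)y'$. By the above, these are polynomials with
\begin{equation}\label{eq:deg}
\ord D=\ord D'=\ell,\qquad \deg D=p+c,\qquad \deg D'\le p+c'.
\end{equation}
The sum of the coefficients of $D$ over a residue class modulo $p$ telescopes, and likewise for $D'$. Thus
\begin{equation}\label{eq:per}
\Omega D=(1-X^{\sigma})\xi,\qquad \Omega D'=(1-X^{\sigma'})\xi.
\end{equation}
Adding $p$ consecutive coefficients in \eqref{eq:per} gives $D(1)=D'(1)=0$.

It suffices to find an integer $u\ge1$ such that
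\begin{equation}\label{eq:goal}
y' \text{ follows } V^u \text{ from time } 0 \text{ to time } ur,\qquad
\deg D'=p+ur-b,\qquad \sigma'\equiv ur \pmod p.
\end{equation}
Indeed, the second condition gives $c'\ge ur-b$ by \eqref{eq:deg}. It also gives $y'_k=y'_{k+p}$ for
$k>ur-b$, and so $y'_k=\xi_{k-ur}$ for these $k$. Hence $y'$ follows $V^uUU\cdots$ from time $0$.
The walk $\hat V^u\hat U\hat U\cdots$ stays on $\hat U$ from time $ur-b$ onwards.
At time $c'$ it is at $\theta$, because $c'-ur\equiv j\pmod p$. Its first $c'$ edges are the required lift.

If $y=y'$, then $X^\sigma\xi=X^{\sigma'}\xi$ by \eqref{eq:yy}. Since $p$ is the minimal period of $\xi$,
we get $\sigma'\equiv\sigma\equiv r$, and \eqref{eq:goal} holds with $u=1$.
From now on, let $y\ne y'$. Then $D-D'=(X^p-1)(y-y')$ is nonzero, and its exponents lie in
$[\ell+c_1,p+c_2]$.

\emph{Step 2: from a congruence to an identity.}
Put $F=D/(1-X)$ and $F'=D'/(1-X)$. By \eqref{eq:per}, the Laurent polynomial
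$(1-X^{\sigma'})D-(1-X^\sigma)D'$ is annihilated by $\Omega$, so it is divisible by $X^p-1$. Therefore
\[ (1-X^{\sigma'})F-(1-X^\sigma)F'=(F-F')-X^{\sigma'}F+X^\sigma F' \]
vanishes at every $p$th root of unity other than $1$. It clearly vanishes at $1$ as well, so it is
divisible by $X^p-1$. The widths of the three terms on the right sum to at most
\[ (p+c_2-c_1-\ell-1)+(p+c-\ell-1)+(p+c'-\ell-1)=p+2(p+c_2)-3(\ell+1)<p. \]
By Lemma \ref{lem:unroll}, we can change $\sigma$ and $\sigma'$ by multiples of $p$ so that
\begin{equation}\label{eq:exact}
(1-X^{\sigma'})D=(1-X^\sigma)D'.
\end{equation}

\emph{Step 3: the two shifts.}
Suppose that $\sigma=\sigma'$. Then \eqref{eq:exact} forces $\sigma=0$.
Since $y_\ell=y'_\ell\ne\xi_\ell$, \eqref{eq:yy} gives $c_1\ge\ell$.
The words $y$ and $y'$ can differ only at positions in $[\ell+c_1,c_2]$, so $c_2\ge2\ell$.
Then $p+c_2$ is not short, a contradiction.

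Hence $\sigma\ne\sigma'$. Write \eqref{eq:exact} as $D-D'=X^{\sigma'}D-X^\sigma D'$.
The least exponent on the right is $\ell+\min(\sigma,\sigma')$, so $\min(\sigma,\sigma')\ge c_1\ge1$.
Comparing degrees in \eqref{eq:exact} now gives
\begin{equation}\label{eq:deg2}
\deg D'=p+c+\sigma'-\sigma.
\end{equation}
By \eqref{eq:deg}, $\sigma-c\ge\sigma'-c'$. Whether $c_1=c$ or $c_1=c'$, it follows that $\sigma\ge c$.

Let $d=\gcd(\sigma,\sigma')$. As $D(1)=D'(1)=0$, both $\deg D$ and $\deg D'$ lie in $[\ell+1,p+c_2]$. So
\[ d\le|\sigma-\sigma'|\le p+c_2-(\ell+1)<(\ell+1)/2<\ell. \]

\emph{Step 4: a common period.}
The polynomials $\Gamma=(1-X^\sigma)/(1-X^d)$ and $\Gamma'=(1-X^{\sigma'})/(1-X^d)$ are coprime.
By \eqref{eq:exact}, $D=\Gamma G$ and $D'=\Gamma'G$ for a polynomial $G$ with $\ord G=\ell$ and
$\deg G=p+c-\sigma+d$. By \eqref{eq:per}, both $\Gamma$ and $\Gamma'$ annihilate the series
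$(1-X^d)\xi-\Omega G$, so this series is zero.

The series $y-\xi$ has no exponent below $\ell$, and $(X^p-1)(y-\xi)=D$. Hence $y=\xi-\Omega_+D$, and
\[ (1-X^d)y=\Omega G-(1-X^\sigma)\Omega_+G=(\Omega-\Omega_+)G+X^\sigma\Omega_+G. \]
The first term on the right has exponents at most $c-\sigma+d$, and the second has exponents at least
$\ell+\sigma$. The same computation applies to $y'$, and we obtain
\begin{equation}\label{eq:period}
y_k=y_{k-d}\quad(c-\sigma+d<k<\ell+\sigma),\qquad\quad
y'_k=y'_{k-d}\quad(c-\sigma+d<k<\ell+\sigma').
\end{equation}

If $\sigma-c\ge p$, then \eqref{eq:period} applies to $k=\ell$ and to $k=\ell-p$, since $d<\ell$. This gives
\[ y_\ell=y_{\ell-d}=\xi_{\ell-d}=\xi_{\ell-p-d}=\xi_{\ell-p}=\xi_\ell, \]
which is false. So $0\le\sigma-c<p$. Since $\sigma-c\equiv b\pmod p$ and $0\le b<p$, we conclude that
$\sigma=b+c=r$.

Now $y[1,r+\ell-1]$ is the word spelled by $V$, and by \eqref{eq:period} it has period $d$, a divisor of $r$.
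As the switch is primitive, $d=r$. Thus $\sigma'=ur$ for some $u\ge1$.
By \eqref{eq:period}, the word $y'[1,ur+\ell-1]$ has period $r$. It shares its first $\ell-1\ge r$ symbols
with $y[1,r+\ell-1]$, so it spells $V^u$. Together with \eqref{eq:deg2}, this proves \eqref{eq:goal}.
\end{proof}

Lemma \ref{lem:key} remains true with $A$ and $C$ exchanged. Reading all words backwards turns primitive
switches into primitive switches, so it also has a mirror image.

\begin{cor}\label{cor:lift}
Let $(A,B,C)$ be a primitive switch whose length $t$ is short.
\begin{enumerate}[(i)]
\item Two distinct vertices of $\Theta$ with the same image are interior vertices of the same path
$\hat A$, $\hat B$, or $\hat C$.
\item Let $\theta$ be a vertex of $\Theta$, and let $Q$ be a walk with $t+|Q|$ short.
If $Q$ leads from $z'$ to $f(\theta)$, then it has a lift from $\hat z'$ to $\theta$.
If $Q$ leads from $f(\theta)$ to $z$, then it has a lift from $\theta$ to $\hat z$.
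\end{enumerate}
\end{cor}

\begin{proof}
For (i), apply Lemma \ref{lem:key} to the nonempty prefixes of $C$. Since lifts from $\hat z$ are unique,
neither $\hat z'$ nor an interior vertex of $\hat C$ has the same image as another vertex of $\hat U$.
Likewise, neither $\hat z'$ nor an interior vertex of $\hat A$ has the same image as another vertex of
$\hat V$. In particular $\hat z'$ is the only preimage of $z'$. By mirror symmetry, $\hat z$ is the only
preimage of $z$. This leaves only the pairs in the statement.

For (ii), apply the lemma to $W=CQ$ if $\theta$ is on $\hat U$. Otherwise $\theta$ is on $\hat V$, and we
apply it to $W=AQ$ with $A$ and $C$ exchanged. The second assertion is the mirror image of the first.
\end{proof}

\section{Exact Enumeration of Profile Vectors}\label{sec:exact}

In this section $m$ is short. We determine all the moves on a walk of length $m$, and deduce that $\HH$
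is a disjoint union of paths. First we exclude nested switches.

\begin{lem}\label{lem:nested}
Let $(A,B,C)$ be a switch of short length. There is no switch $(A_2,B_2,C_2)$ such that $A_2B_2C_2$ is a
subwalk of one of $A,B,C$ that avoids its first and last edges.
\end{lem}

\begin{proof}
Otherwise, deleting either of the closed walks $A_2B_2$ and $B_2C_2$ from $(A,B,C)$ leaves a switch.
By Lemma \ref{lem:length},
\[ t\ge\ell+1+|A_2B_2|,\qquad t\ge\ell+1+|B_2C_2|,\qquad |A_2B_2|+|B_2C_2|\ge\ell+1. \]
Hence $2t\ge3(\ell+1)$, a contradiction.
\end{proof}

\begin{prop}\label{prop:path}
Let $m$ be short, and let $\vx$ be a walk of length $m$ that admits a move.
Then there are a primitive switch $(A,B,C)$, walks $I$ and $T$, and an integer $k\ge1$ such that $\vx$ is
one of the distinct walks
\[ \vx_i=I(AB)^iC(BA)^{k-i}T,\qquad 0\le i\le k. \]
The only moves on $\vx_i$ are one leading to $\vx_{i-1}$, if $i>0$, and one leading to $\vx_{i+1}$, if $i<k$.
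\end{prop}

\begin{proof}
Let $v_0,\ldots,v_m$ be the vertices of $\vx$. Let $(A,B,C)$ be the switch of a move on $\vx$, with $ABC$
running from time $t_0$ to time $t_1$. Let $s_0\le t_0$ and $s_1\ge t_1$ be the first and last times at
which $\vx$ visits a vertex of $f(\Theta)$.
By Corollary \ref{cor:lift}(ii), the part of $\vx$ between $s_0$ and $s_1$ has a lift
$\hat v_{s_0},\ldots,\hat v_{s_1}$ that extends $\hat A\hat B\hat C$.
The same corollary and the uniqueness of lifts show that
\begin{equation}\label{eq:unique}
\text{if } s_0\le s\le t_0 \text{ or } t_1\le s\le s_1, \text{ then } \hat v_s
\text{ is the only preimage of } v_s.
\end{equation}

A \emph{repeat} is a pair of times $s<s'$ with $v_s=v_{s'}$. If one of the two times lies in $[s_0,s_1]$,
then so does the other. Each repeat is therefore of one of three kinds.
\begin{itemize}
\item It is \emph{outer} if both times lie outside $[s_0,s_1]$.
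\item It is \emph{lifted} if both lie in $[s_0,s_1]$ and $\hat v_s=\hat v_{s'}$.
\item It is \emph{inner} if both lie in $[s_0,s_1]$ and $\hat v_s\ne\hat v_{s'}$.
By \eqref{eq:unique} and Corollary \ref{cor:lift}(i), both times then lie in $[t_0,t_1]$ and are interior
to the same one of $A$, $B$, $C$.
\end{itemize}

Consider any move on $\vx$, with switch $(A_2,B_2,C_2)$. Let $w_1<w_2\le w_3<w_4$ be the times that
delimit $A_2$, $B_2$, and $C_2$. Then $(w_1,w_3)$ and $(w_2,w_4)$ are repeats, and each has a time in the
closed interval spanned by the other. We claim that both are lifted.

\begin{enumerate}[(a)]
\item Suppose that one of them is outer. Then the other is outer too, since it would otherwise span a
subinterval of $[s_0,s_1]$. So $[t_0,t_1]$ contains none of the four times.
If it is disjoint from $[w_1,w_4]$, then $m\ge2(\ell+1)$ by Lemma \ref{lem:length}, and $m$ is not short.
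Otherwise $ABC$ lies strictly inside one of $A_2,B_2,C_2$, contrary to Lemma \ref{lem:nested}.

\item Suppose that one of them, say $(s,s')$, is inner and lies in $Y\in\{A,B,C\}$.
The other has a time $w\in[s,s']$. Let $w'$ be its second time.
If this other repeat is inner, then it also lies in $Y$, contrary to Lemma \ref{lem:nested}.
So it is lifted. Between $t_0$ and $t_1$ the lift visits each interior vertex of $\hat Y$ only once, so
$w'>t_1$ or $w'<t_0$.
If $w'>t_1$, then between $t_1$ and $w'$ the lift runs along $\hat Y$ from its beginning to $\hat v_w$, and
it passes through $\hat v_s$. If $w'<t_0$, it similarly passes through $\hat v_{s'}$ between $w'$ and $t_0$.
As $\hat v_s$ and $\hat v_{s'}$ have the same image, both cases contradict \eqref{eq:unique}.
\end{enumerate}
This proves the claim. By (S2), the vertex $\hat v_{w_1}=\hat v_{w_3}$ has two outgoing edges, so it is
$\hat z$. Likewise $\hat v_{w_2}=\hat v_{w_4}=\hat z'$.

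Between the first visit of the lift to $\hat z$ and its last visit to $\hat z'$, the walk $\vx$ has the form
$Y_0BY_1B\cdots BY_k$, where each $Y_j$ is $A$ or $C$ and both occur.
If both occurred twice, then $m\ge2t\ge2(\ell+1)$, which is impossible.
Exchanging the names of $A$ and $C$ if necessary, we may assume that $Y_i=C$ for exactly one index $i$.
Thus $\vx=\vx_i$, where $I$ and $T$ are the remaining parts of $\vx$.

We have shown that $A_2=Y_{j_1}B\cdots BY_{j_2}$ and $C_2=Y_{j_3}B\cdots BY_{j_4}$ for some
$j_1\le j_2<j_3\le j_4$. By (S2), $Y_{j_1}\ne Y_{j_3}$ and $Y_{j_2}\ne Y_{j_4}$.
Hence either $i=j_1=j_2$ or $i=j_3=j_4$.
In the first case $C_2B_2=(AB)^{j_4-i}$, so primitivity forces $j_3=j_4=i+1$, and the move leads to
$\vx_{i+1}$. In the second case $A_2B_2=(AB)^{i-j_1}$, so $j_1=j_2=i-1$, and the move leads to $\vx_{i-1}$.

Finally, the walks $\vx_0,\ldots,\vx_k$ are distinct because $A$ and $C$ have different first edges.
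Each contains $ABC$ or $CBA$. So the whole argument applies to each of them, with the same $\Theta$, $I$,
$T$, and $k$.
\end{proof}

\begin{lem}\label{lem:closed}
If $m$ is short, then every move on a closed walk of length $m$ is trivial.
\end{lem}

\begin{proof}
Let $IABCT$ be such a move. The walk $TI$ leads from $z'$ to $z$, and $t+|TI|=m$.
By Corollary \ref{cor:lift}(ii), it has a lift from $\hat z'$ to $\hat z$.
Hence $TI=BY_1B\cdots Y_jB$ for some $j\ge0$, where each $Y_i$ is $A$ or $C$.
If both $A$ and $C$ occurred here, then $m\ge2t\ge2(\ell+1)$. So $TI=BU^j$ or $TI=BV^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure} and of equality in Theorem \ref{thm:main}]
Let $n\le5\ell/2$. By Lemma \ref{lem:closed}, no edge of $\HH$ meets a rotation class of closed walks.
By Proposition \ref{prop:path}, each other component is a single node or a path $\vx_0,\ldots,\vx_k$.
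In the latter case $m\ge t+(k-1)p\ge\ell+k$, so $k\le n-2\ell+1$.
By Lemma \ref{lem:components} and its proof, the components are the classes of words with equal profile
vectors. This proves Theorem \ref{thm:structure}.
Moreover $\HH$ is a forest, so Proposition \ref{prop:edges} gives
$P_q(n,\ell)=M_q(n,\ell)-\Delta_q(n,\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:values}]
In \eqref{eq:S}, the term indexed by $(d,e)$ has $s=t-\ell+1-(p-d)-(r-e)$.

(i) Here $t=m=\ell+1$. The term $(d,e)=(p,r)$ has $s=2$, and all other terms vanish.
So $S_q(p,r,t)$ is $q(q-1)$ if $p$ and $r$ are coprime, and is zero otherwise.
For each $p\le\ell$, the variable $r$ runs through $p$ consecutive integers, of which $\varphi(p)$ are
coprime to $p$. Finally, $\chi_m(p,r)$ is one if $p+r=\ell+1$ and zero otherwise, and there are
$\varphi(\ell+1)$ coprime pairs with this sum.

(ii) For $\ell\ge2k$, the difference is $\Delta_q(2\ell+k,\ell)$. Write $t=\ell+1+j$ with $0\le j\le k$,
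so that $m-t=k-j$. We have $0\le S_q(p,r,t)\le q^{j+2}$.
Only $O(1)$ pairs $(p,r)$ in the sum have $\min(p,r)\le2(j+2)$.
For all other pairs, only the term $(d,e)=(p,r)$ of \eqref{eq:S} can be nonzero.
Only $O(\ell)$ pairs have $\chi_m(p,r)\ne0$, since this requires $p+r=m$ or $\min(p,r)\le k$.
For fixed $g$, the standard count of coprime lattice points in a triangle shows that
$3\ell^2/(\pi g)^2+O(\ell\log\ell)$ pairs have greatest common divisor $g$. Hence the difference is
\[ \frac{3\ell^2}{2\pi^2}\sum_{j=0}^k(k-j+1)q^{k-j}
\left(\sum_{g=1}^{j}\frac{q^j(q-1)^2}{g^2}+\frac{q^{j+1}(q-1)}{(j+1)^2}\right)+O(\ell\log\ell). \]
Collecting the terms with the same denominator gives the statement.

(iii) Form the graph on all $q^n$ words that has one edge for each pair of inverse moves, trivial or not.
Its components are the $\ell$-abelian classes, by Lemma \ref{lem:generate}.
It is a forest by Proposition \ref{prop:path}, and it has $\Delta_q^*(n,\ell)$ edges by the proof of
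Proposition \ref{prop:edges}.
\end{proof}

\section{Identical Profile Vectors from Circular Words}\label{sec:sharp}

It remains to show that the range $n\le5\ell/2$ cannot be extended. Binary words with three ones suffice.

\begin{lem}\label{lem:example}
If $m$ is not short, then two distinct nonconstant binary circular words of length $m$ have the same
$\ell$-gram profile vector.
\end{lem}

\begin{proof}
The hypothesis means that $m\ge\ell+\floor{\ell/2}+2$. Put
\[ \beta=\floor{\ell/2},\qquad \alpha=\ell-2-\beta,\qquad \gamma=m-\ell-1. \]
Since $\ell\ge3$, we have $0\le\alpha<\beta<\gamma$. The circular words $10^\alpha10^\beta10^\gamma$ and
$10^\alpha10^\gamma10^\beta$ have length $m$ and are distinct. We call $\alpha,\beta,\gamma$ their
\emph{gaps}, and compare their $\ell$-grams according to the number of ones.
\begin{enumerate}[(i)]
\item No $\ell$-gram contains three ones, because these span at least $\alpha+\beta+3>\ell$ positions.
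\item An $\ell$-gram $0^i10^g10^j$ can occur only if $g$ is a gap. In that case $i+j=\alpha+\beta-g$, which
is at most each of the other two gaps. So it occurs exactly once in each word.
\item For an $\ell$-gram $0^i10^j$ we have $i+j=\alpha+\beta+1$.
If $\min(i,j)\le\alpha$, then in each word it occurs once for every gap that is at least $\max(i,j)$.
Otherwise $\alpha<i,j\le\beta$, and in each word it occurs once, at the one between the gaps $\beta$ and
$\gamma$.
\item The number of occurrences of $0^\ell$ does not depend on the order of the gaps. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circular}]
The integer $m$ is short if and only if $\ell\ge\floor{2m/3}$.
If it is short, apply Theorem \ref{thm:structure}(i) with $n=m+\ell-1$.
Otherwise, apply Lemma \ref{lem:example}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Let $n>5\ell/2$, and consider the two nodes of $\HH$ given by Lemma \ref{lem:example}.
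The two circular words visit the same vertices of the de Bruijn graph. They visit at least two, as they are
not constant. For any such vertex $v$, rotate both words to start at $v$.
Moves preserve the first vertex. So, by Lemma \ref{lem:generate}, the two nodes are joined by a path in
$\HH$ whose edges all come from moves on walks starting at $v$.
Two different choices of $v$ give two edge-disjoint paths between the same two distinct nodes.
Hence $\HH$ is not a forest, and the inequality in Proposition \ref{prop:edges} is strict.
\end{proof}

\section{Conclusion}

For all $q\ge2$ and $\ell\ge3$, we extended the exact enumeration of profile vectors from $n<2\ell$ to
$n\le5\ell/2$, and described every class of confusable words in this range.
The gap to the M\"obius formula is the number of inverse pairs of nontrivial moves.
At every larger length some of these moves are redundant, and the corrected formula is a strict lower
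bound. The same threshold shows that circular words of length $m$ are determined by reads of length
$\ell\ge3$ exactly when $\ell\ge\floor{2m/3}$.

We have not determined $P_q(n,\ell)$ for $n>5\ell/2$. There the error in Theorem \ref{thm:main} is the
number of independent cycles of $\HH$.
It would be interesting to classify these cycles for $n<3\ell$, and to find out whether they also admit a
count by divisor sums.

\end{document}
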